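# A short proof of the finite-size scaling of entropies and divergences with heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerlach, Font-Clos and Altmann found how the mean and variance of the empirical entropy of order $\alpha$, and of the associated Jensen–Shannon divergences, scale with the sample size when symbol frequencies follow Zipf's law. We give a short rigorous proof of their table of scaling laws. It holds for samples of fixed size, for negative as well as positive $\alpha$, and for the normalized divergence with its random denominator. All transitions come from one comparison: a single symbol contributes a power of its expected count, and the exponent of that power is either above or below the inverse Zipf exponent. The proof also yields the prefactors. For two different distributions, we show by example that a prefactor can vanish or fail to converge.

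## I. Introduction

Word frequencies, ordered by rank $r$, are commonly modelled by Zipf's law,

$$p(r)\sim A\,r^{-\gamma},\qquad \gamma>1,\qquad \theta\equiv 1/\gamma . \tag{1}$$

A text of $N$ words then contains about $N^\theta$ symbols that occur only a few times, and their probabilities are poorly estimated however large $N$ is. When do these symbols dominate the error of a measured entropy or divergence? How fast does the error decay when they do?

Gerlach, Font-Clos and Altmann [1] answered both questions with a table of scaling laws, extending an estimate of Herzel et al. [2] for the Shannon entropy. Their derivation is approximate. It expands to second order even for rare symbols, treats the counts as independent, estimates the resulting sums through the scaling of heavy-tailed random sums, and replaces a random denominator by its mean.

Parts of the table have rigorous counterparts. The entropy of order zero counts distinct symbols and is the subject of Karlin's occupancy theory [3,4], which has been extended to weighted counts [5]. For the Shannon entropy, Antos and Kontoyiannis [6] obtained convergence rates. Hashino and Tsukuda [7] recently found the exact asymptotic bias by Poissonization, de-Poissonization and integration by parts; they also allow a slowly varying factor in Eq. (1). Normal limits on the scale $N^{-1/2}$ are studied in Refs. [8,9]. We know of no earlier rigorous proof of the whole table.

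Here we derive it from three elementary lemmas. The first bounds the contribution of one symbol, the second sums over symbols, and the third controls their correlations. No covariance between entropies has to be expanded, and the means need only the first two lemmas.

Several ingredients are borrowed. The counting measure of the frequencies comes from occupancy theory [3,4], and the split into a linear term and a remainder is standard [8,9]. The third lemma rests on Witsenhausen's tensorization of maximal correlation [10], whose proof we include. Besides textbook limit theorems, the only result used without proof is Rosenthal's inequality [11].

## II. Definition

Let $p$ and $q$ be probability distributions on a countable alphabet. We assume that the nonzero values of each satisfy Eq. (1), with the same $\gamma$ and possibly different $A$. Symbols with $p_i=q_i=0$ are discarded. We write $z_i=(p_i,q_i)$, and $|u|=x+y$ for $u=(x,y)$.

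For real $\alpha$, set $\phi(0)=0$ and, for $s>0$,

$$\phi(s)=\frac{s^\alpha}{1-\alpha}\quad(\alpha\ne1),\qquad \phi(s)=-s\log s\quad(\alpha=1).$$

In both cases $\phi''(s)=-\alpha s^{\alpha-2}$, and $\phi(s)/s$ is strictly decreasing. The quantities of Ref. [1] are sums $F=\sum_i f(z_i)$, with $f$ one of

$$h=\phi(x),\qquad d=\phi\Big(\frac{x+y}2\Big)-\frac{\phi(x)+\phi(y)}2,\qquad g=\frac{2^{1-\alpha}-1}{2}\,[\phi(x)+\phi(y)]. \tag{2}$$

The choice $h$ gives the entropy $H_\alpha$, up to an additive constant that plays no role. The choice $d$ gives the divergence $D_\alpha$. For $\alpha\neq1$, the choice $g$ gives the normalization $M$, and $\tilde D_\alpha=D_\alpha/M$. For $\alpha=1$, $\tilde D_1=D_1/\log2$. When $\alpha\ne1$ we have

$$|d|\le Cg,\qquad g-d=2^{-\alpha}[\phi(x)+\phi(y)-\phi(x+y)]\ge0, \tag{3}$$

and $g=d$ exactly when $xy=0$. Constants $C$ never depend on $N$, on the symbol, or on $u$.

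Below, $f$ is any linear combination of $\phi(x)$, $\phi(y)$ and $\phi((x+y)/2)$. It satisfies $f(tu)=t^\alpha f(u)$, except that for $\alpha=1$ a linear function of $u$ is added. For $f=d$ that linear function is zero.

We draw $N$ independent tokens from $p$ and, independently, $N$ from $q$. Let $Z_i$ be the pair of counts of symbol $i$. The plug-in estimator is $\hat F=\sum_i f(Z_i/N)$, and hats denote plug-in estimators throughout. For the entropy we may take $q=p$.

The expected counts are recorded by a measure on $[0,\infty)^2\setminus\{0\}$. By Eq. (1) it satisfies a uniform bound:

$$\nu_N=N^{-\theta}\sum_i\delta_{Nz_i},\qquad \nu_N\{|u|>t\}\le Ct^{-\theta}\quad(t>0). \tag{4}$$

We call the pair $p,q$ *regular* if $\nu_N$ converges vaguely to a measure $\nu$. For any pair, Eq. (4) and Helly's theorem give convergence along a subsequence of every sequence of sample sizes. By Eq. (1), every limit has $\nu\{x>t\}=w_pt^{-\theta}$ and $\nu\{y>t\}=w_qt^{-\theta}$, with fixed $w_p,w_q>0$. In particular, a pair with $p=q$ is always regular.

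## III. Interpretation

The measure $\nu$ describes how the rare symbols of the two sources are matched, which Eq. (1) leaves open. The toy model of Ref. [1] illustrates this. In it, $q$ is obtained from $p$ by giving new names to the symbols whose ranks lie in a set $I$.

If $I$ is empty, the limit is a measure $\nu_=$ on the diagonal. If $I$ contains all ranks, the limit is a measure $\nu_\perp$ on the two axes. In that case every sample gives $\tilde D_\alpha=1$ and $D_1=\log 2$, with no bias and no fluctuation.

If $I$ has density $s\in(0,1)$, the pair is regular with $\nu=(1-s)\nu_=+s\nu_\perp$. Equation (C1) below then shows that the leading bias of $D_\alpha$ cancels when $2^\alpha=(1-s)2^\theta+2s$.

Finally, let $I$ be the union of the blocks $[k!,(k+1)!)$ with $k$ odd. Along $N^\theta\sim k!\sqrt k$, the limit is $\nu_\perp$ for odd $k$ and $\nu_=$ for even $k$. By Appendices B and C, the mean of the estimator of $\tilde D_0$ then has both $1$ and $2^\theta-1$ as limit points.

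So for $p\ne q$ the prefactors need not be nonzero and need not converge. This is the reason for the qualifications in the theorem.

## IV. Finite-size estimation

### A. Scaling laws

Put $\alpha_V=(1+\theta)/2$ for the entropy and for the divergences with $p\neq q$. Put $\alpha_V=1+\theta/2$ for the divergences with $p=q$, which we call the *null case*.

| Mean | $H_\alpha$ | $D_\alpha$ | $\tilde D_\alpha$ |
|---|---|---|---|
| $\alpha<\theta$ | $cN^{\theta-\alpha}$ | $cN^{\theta-\alpha}$ | $c$ |
| $\theta<\alpha<1+\theta$ | $H_\alpha+cN^{\theta-\alpha}$ | $D_\alpha+cN^{\theta-\alpha}$ | $\tilde D_\alpha+cN^{\theta-\alpha}$ |
| $\alpha>1+\theta$ | $H_\alpha+c/N$ | $D_\alpha+c/N$ | $\tilde D_\alpha+c/N$ |

| Variance | $H_\alpha$ | $D_\alpha$ | $\tilde D_\alpha$ |
|---|---|---|---|
| $\alpha<\theta$ | $cN^{\theta-2\alpha}$ | $cN^{\theta-2\alpha}$ | $cN^{-\theta}$ |
| $\theta<\alpha<\alpha_V$ | $cN^{\theta-2\alpha}$ | $cN^{\theta-2\alpha}$ | $cN^{\theta-2\alpha}$ |
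| $\alpha>\alpha_V$ | $c/N$ | $c/N$; null case $c/N^2$ | $c/N$; null case $c/N^2$ |

**Table I.** Mean and variance of the plug-in estimators, as in Table II of Ref. [1]. The constant $c$ differs between entries. The variance entries for $H_\alpha$ and $D_\alpha$ also hold at $\alpha=\theta$.

**Theorem.** *Assume Eq. (1) and let $N\to\infty$.*

*(a) For the entropy and in the null case, every entry of Table I holds with $c+o(1)$ in place of $c$, and $c\ne0$.*

*(b) For $p\ne q$, the entries with $c/N$ hold in the same sense, with a finite $c$. So do all other entries if the pair is regular. Without regularity they hold with $O(1)$ in place of $c$.*

*(c) Let $p\neq q$ share at least one symbol. Then the variance for $D_\alpha$ has exactly the stated order, and so has that for $\tilde D_\alpha$ when $\alpha>\theta$. For a regular pair and $\alpha<\theta$, the variance constant of $\tilde D_\alpha$ is positive if and only if $\nu\{xy>0\}>0$.*

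We treat $H_\alpha$ and $D_\alpha$ in this section. Appendix A proves the lemmas, Appendix B passes to $\tilde D_\alpha$, and Appendix C shows that the constants are nonzero as claimed. We work along a sequence on which $\nu_N\to\nu$. Since every sequence contains such a subsequence, finite limits give the upper bounds for arbitrary pairs, and positive limits give the lower bounds.

### B. Three lemmas

We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable and $\mathbb V$ for its variance.

**Lemma 1 (one symbol).** *Let $S$ be a Poisson variable, or a finite sum of independent Bernoulli variables, with mean $\lambda>0$. Fix $m\ge1$. If $\lambda\le1$, then $\mathbb E|\phi(S)|^m\le C\lambda$. If $\lambda\ge1$, then*

$$\|S-\lambda\|_m\le C\lambda^{1/2},\qquad \|\phi(S)-\phi(\lambda)-\phi'(\lambda)(S-\lambda)\|_m\le C\lambda^{\alpha-1}.$$

We say that functions $G_N$ have *exponent* $b$ if, for some $a>\theta$,

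$$|G_N(u)|\le C|u|^a\quad(|u|\le1),\qquad |G_N(u)|\le C(1+|u|^b)\quad(|u|>1).$$

**Lemma 2 (sum over symbols).** *Let $G_N$ have exponent $b$.*

*(i) If $b<\theta$ and $G_N$ converges locally uniformly to a continuous $G$, then*
$$N^{-\theta}\sum_iG_N(Nz_i)\to\int G\,d\nu .$$

*(ii) If $b>\theta$, then $\sum_i|z_i|^b<\infty$, and for every $K\ge0$*
$$\sum_{i>K}|G_N(Nz_i)|\le CN^\theta+CN^b\sum_{i>K}|z_i|^b .$$

*In every case, $\sum_i|G_N(Nz_i)|\le N^{\max(b,\theta)+o(1)}$.*

**Lemma 3 (correlations).** *Let $W_i$ be a centred function of $Z_i$ with variance $\sigma_i^2$, where $\sum_i\sigma_i^2<\infty$. Then $\sum_iW_i$ converges in $L^2$, and*

$$\Big|\mathbb V\Big[\sum_iW_i\Big]-\sum_i\sigma_i^2\Big|\le C\Big(\sum_i|z_i|^{1/2}\sigma_i\Big)^2\le 2C\sum_i\sigma_i^2 .$$

### C. Analytical calculations

For $u=(x,y)$, let $Z=(X,Y)$ be independent binomials with $N$ trials and means $x,y$. Let $\Pi_u$ be the pair of independent Poisson variables with these means. Define the Taylor remainder

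$$R=f(Z)-f(u)-\nabla f(u)\cdot(Z-u).$$

A coordinate with mean zero is identically zero, and its derivative terms are always omitted. At $u=Nz_i$ we write $R_i$.

The remainder $R$ is a linear combination of the remainders in Lemma 1 for $S=X$, $Y$ and $X+Y$. For $\alpha\ne1$, $f(Z)$ is likewise a combination of the three values $\phi(S)$. All three means are at most $|u|$, so Lemma 1 gives the following exponents.

| Line | $G_N(u)$ | Valid for | Exponent $b$ |
|---|---|---|---|
| 1 | $\mathbb Ef(Z)$ | $\alpha\ne1$ | $\alpha$ |
| 2 | $\mathbb ER=\mathbb Ef(Z)-f(u)$ | $\alpha>\theta$ | $\alpha-1$ |
| 3 | $\mathbb V f(Z)$ | $\alpha\ne1$ | $2\alpha-1$ |
| 4 | $\mathbb V R$ | $2\alpha-1>\theta$ | $2\alpha-2$ |
| 5 | $\mathbb V d(Z)$, on $x=y$ | all $\alpha$ | $2\alpha-2$ |

**Table II.** Contributions of one symbol. The transitions in Table I occur at $b=\theta$.

For $\lambda\ge1$, lines 2 and 4 are immediate from Lemma 1. Lines 1 and 3 also use $|\phi(\lambda)|\le C\lambda^\alpha$ and $|\phi'(\lambda)|\le C\lambda^{\alpha-1}$. For $\lambda\le1$, lines 1 and 3 are $O(\lambda)$, line 2 is $O(\lambda+|\phi(\lambda)|)$, and line 4 is $O(\lambda+\lambda\phi'(\lambda)^2)$. In the stated ranges each of these is $O(\lambda^a)$ for some $a>\theta$.

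On the diagonal $d$ and $\nabla d$ vanish, so $d(Z)=R$. This gives line 5 for $|u|>1$. For $|u|\le1$ use line 3, or line 4 if $\alpha=1$.

We need two standard limits. First, if $u_N\to u$, the corresponding $Z$ converge in law to $\Pi_u$, with bounded exponential moments. Hence lines 1, 2, 3 and 5 converge locally uniformly to the same expressions with $\Pi_u$ in place of $Z$, and these are continuous in $u$.

Second, $\sqrt N(Z_i/N-z_i)$ converges in law to a centred Gaussian vector $\xi_i$, jointly for any finite set of symbols. By Taylor's theorem,

$$N^{1-\alpha}R_i\ \Rightarrow\ \tfrac12\,\xi_i^{\mathsf T}\nabla^2f(z_i)\,\xi_i . \tag{5}$$

All moments converge too, because Lemma 1 bounds the left side in every $L^m$.

For $\alpha>\theta$ the sum $F$ converges absolutely, and scaling gives the exact identity

$$\hat F-F=L+N^{-\alpha}\sum_iR_i,\qquad L=\sum_i\nabla f(z_i)\cdot(Z_i/N-z_i),\qquad \mathbb EL=0. \tag{6}$$

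Sums and expectations may be exchanged, since $\sum_i\mathbb P(Z_i\ne0)\le2N$.

**Mean.** For $\alpha<\theta$ we have $\hat F=N^{-\alpha}\sum_if(Z_i)$ and use line 1. For $\theta<\alpha<1+\theta$ we use Eq. (6) and line 2. In both cases $b<\theta$, so Lemma 2(i) gives, respectively,

$$N^{\alpha-\theta}\,\mathbb E\hat F\to\int\mathbb Ef(\Pi_u)\,d\nu,\qquad N^{\alpha-\theta}(\mathbb E\hat F-F)\to\int[\mathbb Ef(\Pi_u)-f(u)]\,d\nu . \tag{7}$$

For $\alpha>1+\theta$, line 2 has $b>\theta$. Lemma 2(ii) then lets us sum the limits (5) term by term:

$$N(\mathbb E\hat F-F)\to\beta_f=\frac12\sum_i\big[p_i(1-p_i)\,\partial_x^2f(z_i)+q_i(1-q_i)\,\partial_y^2f(z_i)\big]. \tag{8}$$

**Variance for $\alpha<\alpha_V$.** Here $\alpha<1$ or $f=d$, so $\hat F=N^{-\alpha}\sum_if(Z_i)$. Put $\sigma_i^2=\mathbb Vf(Z_i)$. Line 3, or line 5 in the null case, has $b<\theta$. So $N^{-\theta}\sum_i\sigma_i^2$ converges by Lemma 2(i), while each single $\sigma_i^2$ is $O(1+N^b)=o(N^\theta)$. For every fixed $K$, Cauchy–Schwarz gives

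$$\sum_i|z_i|^{1/2}\sigma_i\le o(N^{\theta/2})+CN^{\theta/2}\Big(\sum_{i>K}|z_i|\Big)^{1/2}.$$

The left side is therefore $o(N^{\theta/2})$. By Lemma 3 the correlations are negligible, and

$$N^{2\alpha-\theta}\,\mathbb V\hat F\to\int\mathbb Vf(\Pi_u)\,d\nu . \tag{9}$$

**Variance for $\alpha>(1+\theta)/2$.** By line 4 and Lemmas 2 and 3, the remainder in Eq. (6) has variance at most $N^{\max(-2,\,\theta-2\alpha)+o(1)}=o(1/N)$. The term $L$ is a sum of two independent sample means. Hence

$$N\,\mathbb V\hat F\to v_f=\mathbb V_{i\sim p}[\partial_xf(z_i)]+\mathbb V_{i\sim q}[\partial_yf(z_i)]. \tag{10}$$

This is finite because $\sum_is_i\phi'(s_i)^2<\infty$ for $s=p$, $q$ and $(p+q)/2$.

**Null case with $\alpha>1+\theta/2$.** Now $F=L=0$, so $N\hat D_\alpha=\sum_iN^{1-\alpha}R_i$. By line 5 and Lemmas 2(ii) and 3, the symbols $i>K$ contribute a variance of at most $C\sum_{i>K}p_i^{2\alpha-2}+o(1)$.

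By Eq. (5), the first $K$ terms converge, with all moments, to $\frac\alpha8\sum_{i\le K}p_i^{\alpha-2}\zeta_i^2$. Here $\zeta_i$ is the difference of the two coordinates of $\xi_i$, so $\mathbb E\zeta_i\zeta_j=2(p_i\delta_{ij}-p_ip_j)$. Gaussian variables satisfy $\mathrm{Cov}(\zeta_i^2,\zeta_j^2)=2(\mathbb E\zeta_i\zeta_j)^2$. Letting $K\to\infty$ gives

$$N^2\,\mathbb V\hat D_\alpha\to\frac{\alpha^2}8\sum_{i,j}(p_ip_j)^{\alpha-2}(p_i\delta_{ij}-p_ip_j)^2\in(0,\infty). \tag{11}$$

Equations (7)–(11) give all entries for $H_\alpha$ and $D_\alpha$.

## V. Conclusions

The scaling laws of Ref. [1] follow from comparing the exponents $\alpha$, $\alpha-1$, $2\alpha-1$ and $2\alpha-2$ with $1/\gamma$. When the exponent is smaller, the symbols seen only a few times dominate, their correlations are negligible, and the prefactor is a Poisson integral. When it is larger, the frequent symbols dominate and the finite-alphabet rates return. The rates in this last regime use Eq. (1) only as an upper bound, so they also apply to shorter tails. As in Ref. [1], the transition values of $\alpha$ are left aside.

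## Appendix A: Proofs of the lemmas

**Lemma 1.** In both cases $\mathbb Ee^{tS}\le\exp[\lambda(e^t-1)]$ for all real $t$. For $\lambda\le1$, combine this with $|\phi(k)|^m\le C(e^k-1)$ for integers $k\geq0$.

For $\lambda\ge1$, put $U=(S-\lambda)/\sqrt\lambda$. Then $\mathbb Ee^{\pm U}\le e$, so each moment of $U$ is bounded uniformly in $\lambda$. If $|S-\lambda|\le\lambda/2$, Taylor's theorem bounds the remainder by $C\lambda^{\alpha-1}U^2$. Otherwise $1\le\lambda\le4U^2$, and either $S=0$ or $1\le S\le6U^2$. Then $\lambda^{1-\alpha}$ and every term of the remainder are bounded by a constant times a fixed power of $|U|$. In either case the remainder is at most $C\lambda^{\alpha-1}(1+|U|)^k$, with $k$ depending only on $\alpha$. ∎

**Lemma 2.** Summing Eq. (4) over dyadic shells gives, for $a>\theta>b$,

$$\int_{|u|\le t}|u|^a\,d\nu_N\le Ct^{a-\theta},\qquad\int_{|u|>t}|u|^b\,d\nu_N\le Ct^{b-\theta}.$$

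The same bounds hold for $\nu$.

In (i) we may assume $b\ge0$. The region outside a large annulus $1/t\le|u|\le t$ then contributes uniformly little. After a continuous cutoff, vague convergence of $\nu_N$ and uniform convergence of $G_N$ give the limit.

In (ii), the series converges by Eq. (1). The symbols with $N|z_i|\le1$ contribute $O(N^\theta)$ by the first bound, and each other symbol contributes at most $CN^b|z_i|^b$. The last assertion follows from (ii) by increasing $b$. ∎

**Lemma 3.** Number the tokens $t=1,\dots,2N$. Let $e_{it}$ be the indicator that token $t$ is symbol $i$, standardized to mean zero and variance one. Omit it when the indicator is identically zero.

For fixed $i$, the products $e_{iB}=\prod_{t\in B}e_{it}$ form an orthonormal basis for the functions of these indicators. Thus $W_i=\sum_{B\ne\emptyset}w_{iB}e_{iB}$, with $\sum_Bw_{iB}^2=\sigma_i^2$.

Let $i\neq j$. Since the tokens are independent, $\mathbb E[e_{iB}e_{jB'}]=0$ for $B\ne B'$, and $\mathbb E[e_{iB}e_{jB}]=\prod_{t\in B}\mathbb E[e_{it}e_{jt}]$. Each factor equals

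$$-\sqrt{\frac{p_ip_j}{(1-p_i)(1-p_j)}}$$

or the same expression with $q$. Its modulus is at most $1$, and also at most $C\sqrt{|z_i||z_j|}$. Cauchy–Schwarz in $B$ gives

$$|\mathbb E[W_iW_j]|\le C\sqrt{|z_i||z_j|}\;\sigma_i\sigma_j .$$

Summing over $i\ne j$ proves the first inequality for finite sums. The second is Cauchy–Schwarz with $\sum_i|z_i|=2$. Together they give convergence in $L^2$, and hence the claim for infinite sums. ∎

## Appendix B: Finite-size estimation of $\tilde D_\alpha$

Since $\tilde D_1=D_1/\log2$, we assume $\alpha\ne1$. We also have $\alpha\ne\theta$. Write $\hat D=\hat D_\alpha$ and put

$$\mu_N=\mathbb E\hat M,\qquad \tau_N=\mathbb E\hat D/\mu_N,\qquad \epsilon=\hat M/\mu_N-1 .$$

For $\alpha<\theta$, Eq. (7) shows that $\mu_N\sim cN^{\theta-\alpha}$ with $c>0$, and that

$$\tau_N\to\tau=\frac{\int\mathbb Ed(\Pi_u)\,d\nu}{\int\mathbb Eg(\Pi_u)\,d\nu}.$$

For $\alpha>\theta$, lines 2 and 3 of Table II and Lemmas 2 and 3 give, for every $f$,

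$$|\mathbb E\hat F-F|\le N^{o(1)}(N^{\theta-\alpha}+N^{-1}),\qquad \mathbb V\hat F\le N^{o(1)}(N^{\theta-2\alpha}+N^{-1}). \tag{B1}$$

So $\mu_N\to M>0$ and $\tau_N\to\tau=\tilde D_\alpha(p,q)$. In both ranges, $N^\alpha\mu_N$ is of exact order $N^{\max(\alpha,\theta)}$.

**The denominator concentrates.** Rosenthal's inequality [11] states that, for independent centred $W_i$ and $m\ge2$,

$$\mathbb E\Big|\sum_iW_i\Big|^m\le C_m\Big[\Big(\sum_i\mathbb EW_i^2\Big)^{m/2}+\sum_i\mathbb E|W_i|^m\Big].$$

Apply it to $\Gamma=\sum_ig(\Pi_{Nz_i})$, with independent Poisson counts. By Lemma 1, the $m$th absolute central moment of $g(\Pi_u)$ has exponent $m(\alpha-\frac12)$. Lemma 2 then gives

$$\|\Gamma-\mathbb E\Gamma\|_m\le N^{\max(\alpha-1/2,\;\theta/2)+o(1)}\le N^{\alpha}\mu_N\,N^{-\theta/2+o(1)} .$$

We transfer this by the usual conditioning argument [12]. Given that both Poisson totals equal $N$, an event of probability at least $1/(CN)$, $\Gamma$ has the law of $N^\alpha\hat M$. Conditioning therefore multiplies the $m$th moment by at most $CN$, and recentring at the new mean multiplies it by at most $2^m$. Fixing $m>10/\theta$, we obtain

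$$\mathbb E|\epsilon|^m\le N^{1-m\theta/2+o(1)}=O(N^{-4}).$$

**Linearization.** Put

$$T=\hat D/\hat M-\tau_N,\qquad W=(\hat D-\tau_N\hat M)/\mu_N .$$

Then $\mathbb EW=0$ and $T=W-\epsilon T$. By Eq. (3), $T$ is bounded. So for every $\delta>0$ we have $\epsilon^2T^2\le\delta^2T^2+C_\delta|\epsilon|^m$, which gives $\|T-W\|_2\le\delta\|T\|_2+C'_\delta N^{-2}$. Hence

$$\|T-W\|_2=o(\|W\|_2+1/N). \tag{B2}$$

**Variance.** Every variance rate in Table I is at least $N^{-2}$. By Eq. (B2) it is therefore enough to find $\|W\|_2$. Replacing $\tau_N$ by $\tau$ changes the standard deviation of $\hat D-\tau_N\hat M$ by at most $|\tau_N-\tau|(\mathbb V\hat M)^{1/2}$.

If $p\ne q$ or $\alpha<\theta$, this change is negligible, because $\tau_N\to\tau$ and $\mathbb V\hat M$ obeys the same rate as $\mathbb V\hat D$. In the null case with $\alpha>\theta$ we have $\tau=0$, and Eq. (B1) bounds the change by

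$$N^{o(1)}(N^{\theta-\alpha}+N^{-1})(N^{\theta/2-\alpha}+N^{-1/2})=o(N^{\theta/2-\alpha}+N^{-1}),$$

which is again negligible.

The variance of $\hat D/\hat M$ is thus given by Eqs. (9)–(11) with $f=d-\tau g$, divided by $\mu_N^2$. For $\alpha<\theta$ the division turns $N^{\theta-2\alpha}$ into $N^{-\theta}$. For $\alpha>\theta$ it changes only the constant.

**Mean.** We have $\mathbb E[\hat D/\hat M]=\tau_N+\mathbb ET$. For $\alpha<\theta$ this tends to $\tau$, since $\|T\|_2\to0$.

For $\alpha>\theta$, take $f=d-\tau g$, so that $F=0$. Then $\tau_N-\tau=\mathbb E\hat F/\mu_N$ is given by Eq. (7) or (8). By Eq. (B2),

$$\mathbb ET=-\mathbb E[\epsilon T]=-\mathbb E[\epsilon W]+o\big(\|\epsilon\|_2(\|W\|_2+1/N)\big).$$

If $\alpha<1+\theta$, Eq. (B1) shows that this is $o(N^{\theta-\alpha})$, so it does not affect the constant. If $\alpha>1+\theta$, polarizing Eq. (10) gives $N\,\mathbb ET\to-v_{g,f}/M^2$, where $v_{g,f}=(v_{g+f}-v_{g-f})/4$. The constant is then

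$$c=\beta_f/M-v_{g,f}/M^2 .$$

In the null case $\nabla f(z_i)=0$, so the second term vanishes. This completes the entries for $\tilde D_\alpha$.

## Appendix C: The constants

**Means.** Let $\Pi_s$ be Poisson with mean $s$. Put $\psi(s)=\mathbb E\phi(\Pi_s)$ for $\alpha<\theta$, and $\psi(s)=\mathbb E\phi(\Pi_s)-\phi(s)$ for $\theta<\alpha<1+\theta$. The number

$$\kappa=\theta\int_0^\infty\psi(s)\,s^{-1-\theta}\,ds$$

is finite by Lemma 1. It is positive in the first range, and negative in the second by strict concavity of $\phi$.

For a regular pair, apply $\nu_N\to\nu$ to a set $\{|u|>t\}$ with $\nu$-null boundary, using Eq. (4) at infinity. By monotonicity, $\#\{i:|z_i|>s\}\sim ws^{-\theta}$ as $s\to0$, for some $w>0$. Hence $\nu\{|u|>t\}=wt^{-\theta}$ for all $t$. The constants in Eq. (7) are therefore

$$c_H=\kappa w_p,\qquad c_D=\kappa\Big[2^{-\alpha}w-\frac{w_p+w_q}2\Big]. \tag{C1}$$

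Thus $c_H\ne0$, and $c_D$ vanishes for at most one value of $\alpha$.

In the null case $w=2^\theta w_p$, so $c_D=(2^{\theta-\alpha}-1)c_H>0$. For $\alpha<\theta$ this gives

$$\tau=\frac{2^{\theta-\alpha}-1}{2^{1-\alpha}-1}\in(0,1).$$

For $\alpha>1+\theta$, Eq. (8) gives $\beta_h=-\frac\alpha2\sum_ip_i^{\alpha-1}(1-p_i)<0$, and in the null case $\beta_d=-\beta_h/2>0$. For $\alpha>\theta$, the null-case constants of $\tilde D_\alpha$ are those of $D_\alpha$ divided by the normalization, so they are nonzero too.

**Variances given by Eq. (9).** For the entropy, $h(1,0)\ne0=h(0,0)$, so the integrand is positive on the diagonal.

For the divergences write $f=d-\tau g$, with $\tau=0$ for $D_\alpha$. If $\tau<1$, then

$$f(1,0)=f(0,1)=(1-\tau)\,d(1,0)>0=f(0,0).$$

Hence $\mathbb Vf(\Pi_u)>0$ for every $u\ne0$, and the integral is positive.

For $\tilde D_\alpha$, Eq. (3) decides when $\tau<1$. If $\alpha>\theta$, this holds exactly when $p$ and $q$ share a symbol. If $\alpha<\theta$, it holds exactly when $\nu\{xy>0\}>0$. In the remaining case $\tau=1$ and $f$ vanishes on the axes, so the constant is zero.

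**Variances given by Eq. (10).** Here $\alpha>0$, so $\phi'$ is strictly decreasing. As $p$ is not uniform, $v_h>0$.

Now let $p\ne q$ share a symbol, and let $f=d-\tau g$ as above, so that $0\le\tau<1$ and $F\ge0$. Note that $\partial_xd$ has the sign of $x-y$ and that $\tau\,\partial_xg\ge0$. The same holds with $x$ and $y$ exchanged.

Suppose $v_f=0$. Then $\partial_xf(z_i)$ equals a constant $a_p$ on the support of $p$, and $\partial_yf(z_i)$ equals a constant $a_q$ on the support of $q$. After exchanging $p$ and $q$ if necessary, some shared symbol has $p_i\le q_i$, so $a_p\le0$.

A symbol with $q_j=0<p_j$ would give $a_p=(1-\tau)\,\partial_xd(z_j)>0$, so there is no such symbol. Since $p\ne q$, some symbol then has $p_j>q_j>0$, and so $a_q<0$. Euler's identity for homogeneous functions now gives

$$0\le\alpha F=\sum_i\big[p_i\,\partial_xf(z_i)+q_i\,\partial_yf(z_i)\big]=a_p+a_q<0,$$

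a contradiction. Hence $v_f>0$. The constant in Eq. (11) is already known to be positive, so the proof of the theorem is complete. ∎

## References

[1] M. Gerlach, F. Font-Clos, and E. G. Altmann, *Similarity of symbol frequency distributions with heavy tails*, Phys. Rev. X **6**, 021009 (2016); arXiv:1510.00277.

[2] H. Herzel, A. O. Schmitt, and W. Ebeling, *Finite sample effects in sequence analysis*, Chaos Solitons Fractals **4**, 97 (1994).

[3] S. Karlin, *Central limit theorems for certain infinite urn schemes*, J. Math. Mech. **17**, 373 (1967).

[4] A. Gnedin, B. Hansen, and J. Pitman, *Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws*, Probab. Surv. **4**, 146 (2007).

[5] J. Garza and Y. Wang, *A functional central limit theorem for weighted occupancy processes of the Karlin model*, arXiv:2412.02160.

[6] A. Antos and I. Kontoyiannis, *Convergence properties of functional estimates for discrete distributions*, Random Struct. Algorithms **19**, 163 (2001).

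[7] T. Hashino and K. Tsukuda, *Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model*, arXiv:2607.27721.

[8] M. Grabchak and Z. Zhang, *Asymptotic normality for plug-in estimators of diversity indices on countable alphabets*, J. Nonparametr. Stat. **30**, 774 (2018).

[9] Z. Yu and Y. Miao, *Berry–Esseen bounds for estimators of entropy and diversity indices on countable alphabets*, arXiv:2604.11489.

[10] H. S. Witsenhausen, *On sequences of pairs of dependent random variables*, SIAM J. Appl. Math. **28**, 100 (1975).

[11] H. P. Rosenthal, *On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables*, Israel J. Math. **8**, 273 (1970).

[12] M. Mitzenmacher and E. Upfal, *Probability and Computing* (Cambridge University Press, 2005), Sec. 5.4.
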